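# A Representer Theorem for weight-decay learning with free centers, and its exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract** Weight-decay learning is studied for networks whose inner parameters are optimized together with the outer weights. A Representer Theorem is proved for all continuous kernels and activation functions definable in an o-minimal structure, at any depth: the number of distinct units needed by an optimal network is bounded in terms of the sample size $m$, independently of the width. The bound is shown to be necessarily exponential in $m$ for the usual smooth kernels and activations, and to be $2^{\Theta(m)}$ for the algebraic ones among them. For quartic units, the exact learning problem is proved to be NEXP-hard, hence outside NP.

**Keywords** Learning from data · Weight decay · Representer Theorem · O-minimal structures · Computational complexity

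## 1 Introduction

Supervised learning consists in choosing a function on the basis of a sample $\mathbf z\triangleq\{(x_i,y_i)\in X\times\mathbb R,\ i=1,\dots,m\}$, with $X\subseteq\mathbb R^d$. Many functions give a small value to the *empirical error*

$$\mathcal E_{\mathbf z}(f)\triangleq\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,$$

so a stabilizer is added to it. A *representer theorem* bounds the size of an optimal regularized model in terms of the size of the sample. For Tikhonov's regularization in a reproducing kernel Hilbert space, the solution is a combination of $m$ kernel functions (Kimeldorf and Wahba 1970; Schölkopf et al. 2001).

*Weight decay* uses the sum of the squared weights as the stabilizer. Gnecco and Sanguineti (2009) solved this problem for kernel networks centered at the input data. They ended by asking how the optimal solutions behave when the centers are free, and whether some form of the Representer Theorem survives. The same question arises for neural networks.

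For positively homogeneous activations, such as the ReLU, the answer is known. Weight decay is then equivalent to a 1-norm penalty (Neyshabur et al. 2015), to which Carathéodory's theorem applies. A number of units of order $m$ suffices for one hidden layer (Rosset et al. 2007; Bach 2017; Parhi and Nowak 2021), and of order $m^2$ per layer for deep networks (Jacot et al. 2022; Shenouda et al. 2024).

Without homogeneity this argument fails, since it would require fractional numbers of copies of a unit. Representer theorems for such units have been obtained by changing the stabilizer (see, e.g., Nakhleh and Nowak 2026). For weight decay itself, the closest result known to us is due to Tansley and Cartis (2026, Proposition 3.4 and Appendix E.2). For a class of analytic activations, and under a nondegeneracy assumption, they bound the number of distinct first-layer units at stationary points. Their constant is not explicit, and they note that they have no bound for deeper layers.

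In this work, we answer the question in three steps.

1. *A Representer Theorem holds.* For all the usual kernels and activations, every sample, and every width and depth, some optimal network has at most $N(m)$ distinct units per layer. No nondegeneracy is assumed.
2. *Its size is exponential.* For smooth radial kernels, and for activations such as tanh, softplus and GELU, there are samples for which every optimal network has $2^{\Omega(m)}$ distinct units. For inverse multiquadric kernels, the exact order is $2^{\Theta(m)}$.
3. *In general, no other short description can replace it.* For quartic units, deciding whether a given value of the regularized functional can be reached is NEXP-hard, so it is not in NP. By contrast, the familiar training problems for networks given explicitly in the input are NP-complete or $\exists\mathbb R$-complete (Blum and Rivest 1992; Abrahamsen et al. 2021), and so can be solved in polynomial space.

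The first step rests on a Carathéodory theorem with integer multiplicities for definable sets. Its closest relatives are the degree principle for symmetric and multisymmetric polynomials (Timofte 2003; Görlach et al. 2016) and the bounds of Eisenbrand and Shmonin (2006) for sets of lattice points.

Section 2 fixes the notation and lists the tools. Section 3 proves the Carathéodory theorem, and Sect. 4 derives the Representer Theorem. Section 5 gives the lower bounds and Sect. 6 the hardness result. Section 7 shows that suboptimal solutions need only $m$ centers. Section 8 contains final remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For a kernel $K:X\times X\to\mathbb R$, let $K_t\triangleq K(\cdot,t)$. A *kernel network* with $n$ units is a list $\theta$ of $n$ pairs $(c_j,t_j)\in\mathbb R\times X$. It computes $f_\theta\triangleq\sum_jc_jK_{t_j}$, and its *weight-decay functional* with parameter $\gamma>0$ is

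$$\Phi_{WD,\gamma}(\theta)\triangleq\mathcal E_{\mathbf z}(f_\theta)+\gamma\sum_{j=1}^nc_j^2.\tag{1}$$

The centers $t_j$ may coincide. For positive-definite kernels, the definition of Gnecco and Sanguineti corresponds to pairwise distinct centers. This gives the same infimum when $K$ is continuous and $X$ has no isolated points.

For continuous $K$, minimizers of (1) exist if $X$ is compact. They also exist if $X=\mathbb R^d$ and each $K_x$ vanishes at infinity: along a minimizing sequence the weights are bounded, and units whose centers escape can be given weight zero.

A *neural network* with continuous activation $\sigma$ computes $f_W(x)\triangleq W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))$. Its functional is

$$\Phi_{NN,\gamma}(W)\triangleq\mathcal E_{\mathbf z}(f_W)+\gamma\sum_{l=1}^L\|W_l\|_F^2,\tag{2}$$

which is coercive for fixed widths. The $j$th *unit* of hidden layer $l$ is the pair formed by row $j$ of $W_l$ and column $j$ of $W_{l+1}$.

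"Definable" refers to a fixed o-minimal structure on the real field. By Wilkie (1999), we may take one containing all Pfaffian functions on $\mathbb R$, such as $\exp$, tanh, the logistic function, softplus, SiLU and GELU. Semialgebraic functions are always definable. We use the following facts (van den Dries 1998, Chaps. 3, 4, 6, 7).

- **(O1)** The members of a definable family of sets can be partitioned into boundedly many $C^1$ submanifolds, which form definable families. A definable map on an open set is $C^1$ on a dense open subset.
- **(O2)** The finite members of a definable family have bounded cardinality.
- **(O3)** A point can be chosen definably from each nonempty member of a definable family.
- **(O4)** A finite union of definable sets with empty interior has empty interior. A definable subset of $\mathbb R^D\times\mathbb R$ with infinite fibers over a nonempty open set has nonempty interior.

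We also use two bounds on numbers of connected components.

- **(C1)** A subset of $\mathbb R^v$ defined by sign conditions on $s$ polynomials of degree at most $\delta$ has at most $5^s(2\delta)^v$ components (Basu et al. 2005).
- **(C2)** The common zero set in $\mathbb R^v$ of Pfaffian functions of bounded degrees, with a common chain of length $r$, has at most $2^{O(r^2+v+r\log v)}$ components (Khovanskii 1991; Gabrielov and Vorobjov 2004).

## 3 Sums with few distinct terms

For $a,b\in\mathbb R^D$, let $q_{a,b}(s)\triangleq\sum_{k=1}^D(a_ks_k^2+b_ks_k)$. A theorem of Lerario states that adding a generic diagonal quadratic form makes a given function Morse (see Bottman et al. 2023). The next lemma gives finiteness of the critical set for all linear terms at once.

**Lemma 1** *Let $M\subseteq\mathbb R^D$ be a definable $C^1$ submanifold. Let $A$ be the set of $a\in\mathbb R^D$ such that, for some $b$, the restriction of $q_{a,b}$ to $M$ has infinitely many critical points. Then $A$ is definable and has empty interior.*

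*Proof* The critical sets form a definable family, so $A$ is definable by (O2). Suppose that it has nonempty interior. By (O3), choose $b(a)$ definably so that the critical set $\Gamma_a$ of $q_{a,b(a)}$ on $M$ is infinite.

Some coordinate takes infinitely many values on $\Gamma_a$. By (O4), there is an index $k_0$ such that $\{(a,s_{k_0}):s\in\Gamma_a\}$ contains an open box. On this box, choose definably $s(a,\tau)\in\Gamma_a$ with $s_{k_0}(a,\tau)=\tau$. After shrinking the box, $b$ and $s$ are $C^1$.

Let $h(a,\tau)\triangleq q_{a,b(a)}(s(a,\tau))$. The partial derivatives of $s$ are tangent to $M$, so they are annihilated by the differential of $q_{a,b(a)}$. Hence $\partial h/\partial\tau=0$, so $h$ depends only on $a$, and

$$\frac{\partial h}{\partial a_k}(a)=s_k(a,\tau)^2+\Big\langle\frac{\partial b}{\partial a_k}(a),s(a,\tau)\Big\rangle,\qquad k=1,\dots,D.$$

For fixed $a$, the infinitely many points $s(a,\tau)$ thus solve a system $s_k^2=\ell_k(s)$, $k=1,\dots,D$, with each $\ell_k$ affine. Modulo these equations, every polynomial reduces to a multilinear one. So the polynomial functions on the solution set form a space of dimension at most $2^D$, and there are at most $2^D$ solutions. This is a contradiction. □

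**Theorem 1** *For every definable family of closed subsets of $\mathbb R^D$ there is an integer $N$ with the following property. For every member $S$ and every $n$, each sum of $n$ points of $S$ is also a sum of $n$ points of $S$ among which at most $N$ are distinct.*

*If $S$ is a $C^1$ submanifold, one can take for $N$ the largest finite number of critical points of a function $q_{a,b}$ on $S$.*

*Proof* Partition the members as in (O1); in the last case, use a single piece. By (O2), some $N$ bounds the total number of critical points of $q_{a,b}$ on the pieces of a member, whenever this number is finite.

Fix $S$. By Lemma 1 and (O4), there is a vector $a$ with positive components for which this number is finite for every $b$.

Let $u=\sum_{j=1}^n\bar s^{\,j}$ with $\bar s^{\,j}\in S$. For $\lambda>0$, minimize over $S^n$ the coercive function

$$\lambda\Big\|\sum_js^j-u\Big\|^2+\sum_jq_{a,0}(s^j).$$

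At a minimizer, each $s^j$ is a critical point of $q_{a,b}$ on its piece, where $b=2\lambda(\sum_js^j-u)$ is the same for all $j$. So at most $N$ of the $s^j$ are distinct.

The minimum is at most $\sum_jq_{a,0}(\bar s^{\,j})$. Hence, as $\lambda\to\infty$, the minimizers stay bounded and their sums tend to $u$. Any limit point lies in $S^n$, has sum $u$, and has at most $N$ distinct entries. □

The next proposition specializes Theorem 1 to the sets generated by computational units.

**Proposition 1** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and definable. For every $m$ there is an integer $N_\varphi(m)$ with the following property. Let $p\le2m$, let $\rho_1,\dots,\rho_m$ be polynomials of degree at most two on $\mathbb R^p$, and let $\Psi(\xi)$ be the vector of all monomials of degree one or two in*

$$\xi_1,\dots,\xi_p,\ \varphi(\rho_1(\xi)),\dots,\varphi(\rho_m(\xi)).$$

*Then every sum $\sum_{j=1}^n\Psi(\xi^j)$ equals a sum of the same form and length with at most $N_\varphi(m)$ distinct $\xi^j$. Moreover, for a constant $C$ depending only on $\varphi$,*

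*(i) $N_\varphi(m)\le2^{Cm}$ if $\varphi$ is $C^1$ and semialgebraic;*

*(ii) $N_\varphi(m)\le2^{Cm^2}$ if $\varphi$ is Pfaffian.*

*Proof* The set $\Psi(\mathbb R^p)$ is the graph of a continuous map, so it is closed. It depends definably on the coefficients of the $\rho_i$. Thus Theorem 1 applies.

If $\varphi$ is $C^1$, the graph is a $C^1$ submanifold. It then suffices to count the zeros of $\nabla(q_{a,b}\circ\Psi)$ when they are finitely many. The $p$ components of this gradient are polynomials of bounded degree in $\xi$, $\varphi(\rho_i(\xi))$ and $\varphi'(\rho_i(\xi))$.

(i) Introduce $3m$ variables for $\rho_i$, $\varphi(\rho_i)$ and $\varphi'(\rho_i)$. The graph of $(\varphi,\varphi')$ is a fixed semialgebraic set. So the zeros are described by $O(m)$ polynomials of bounded degree in at most $5m$ variables, and (C1) applies.

(ii) Composing a Pfaffian chain for $\varphi$ with each $\rho_i$ gives a chain of length $O(m)$ and bounded degree, and (C2) applies. □

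## 4 Solution to the weight-decay learning problem with free centers

**Theorem 2 (Representer Theorem for weight decay)** *Let $X\subseteq\mathbb R^d$ be closed and definable, and let $K$ be continuous and definable. For every $m$ there is an integer $N$ such that the following holds for all samples of size $m$ and all $n$. Every network with $n$ units can be replaced by one with $n$ units, at most $N$ of them distinct, that has the same values at $x_1,\dots,x_m$ and the same $\sum_jc_j^2$.*

*In particular, for every $\gamma>0$ for which (1) has a minimizer, some minimizer computes a combination of at most $N$ kernel functions. If $X=\mathbb R^d$ and $K(u,v)=\varphi(\|u-v\|^2)$, with $\varphi$ as in Proposition 1, one can take $N=N_\varphi(m)$ for every $d$.*

*Proof* Apply Theorem 1 to the closed sets

$$\{(c,\,t,\,c^2,\,cK(x_1,t),\dots,cK(x_m,t)):c\in\mathbb R,\ t\in X\}.$$

In the radial case with $d>m$, fix an $m$-dimensional affine subspace containing the inputs. Their affine hull has dimension at most $m-1$, so every center can be moved into this subspace without changing its distances to the inputs. Hence we may assume $d\le m$. Now apply Proposition 1 with $\xi=(c,t)$ and $\rho_i=\|t-x_i\|^2$. □

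For the Gaussian kernel, this gives $N\le2^{Cm^2}$. For the inverse multiquadric kernels $(a^2+\|u-v\|^2)^{-\alpha}$ with rational $\alpha>0$, it gives $N\le2^{Cm}$; here $\varphi$ is extended to negative arguments by its tangent line.

The next theorem covers every hidden layer of a deep network.

**Theorem 3** *Let $\sigma$ be continuous and definable. For every sample of size $m$, every $\gamma>0$, and every input dimension, depth and choice of widths, (2) has a minimizer with at most $N_\sigma(m)$ distinct units in each hidden layer.*

*Proof* Let $H_0$ be the matrix with columns $x_i$, and let $Z_l\triangleq W_lH_{l-1}$ and $H_l\triangleq\sigma(Z_l)$. At every minimizer,

$$W_l=Z_lH_{l-1}^+,\tag{3}$$

where $+$ denotes the pseudoinverse. Indeed, the right-hand side is the unique solution of least norm to $WH_{l-1}=Z_l$. In particular, every $W_l$ has rank at most $m$.

Take a minimizer and a hidden layer $l$. Let $u_j$ and $v_j$ be the coordinates of its $j$th unit in orthonormal bases of the row space of $W_l$ and the column space of $W_{l+1}$. Row $j$ of $Z_l$ is $(\rho_i(u_j))_{i\le m}$ for fixed linear forms $\rho_i$. The layer affects $Z_{l+1}$ and the penalty only through

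$$\sum_jv_j\,\sigma(\rho_i(u_j)),\quad i=1,\dots,m,\qquad\text{and}\qquad\sum_j(\|u_j\|^2+\|v_j\|^2).$$

Proposition 1 with $\xi=(u,v)$ therefore gives another minimizer, in which $Z_l$ has at most $N_\sigma(m)$ distinct rows and all the other $Z_{l'}$ are unchanged. Do this for each hidden layer in turn.

The final network satisfies (3). If rows $j$ and $j'$ of $Z_l$ agree, then so do rows $j$ and $j'$ of $W_l$. Columns $j$ and $j'$ of $W_{l+1}$ also agree, because $H_l^+=(H_l^\top H_l)^+H_l^\top$. □

The proof also covers penalized biases, by appending a row of ones to each $H_l$. Neither theorem uses the particular form of the loss.

## 5 Comparison with the classical Representer Theorem

We now show that the bounds of Sect. 4 cannot be made subexponential. The samples are built from a prescribed function $g$, in the manner of the dual certificates of sparse deconvolution (Duval and Peyré 2015).

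**Lemma 2** *Let $\alpha,u\in\mathbb R^m$, $y_i\triangleq u_i+\gamma m\alpha_i$, $g\triangleq\sum_i\alpha_iK_{x_i}$, and $C_0\triangleq2\gamma\langle\alpha,u\rangle+\gamma^2m\|\alpha\|^2$. Then*

$$\Phi_{WD,\gamma}(\theta)=C_0+\frac1m\sum_{i}(f_\theta(x_i)-u_i)^2+\gamma\sum_{j}\big[(c_j-g(t_j))^2-g(t_j)^2\big].\tag{4}$$

*For a neural network $f=\sum_jc_j\sigma(\langle w_j,\cdot\rangle)$, and with $g(w)\triangleq\sum_i\alpha_i\sigma(\langle w,x_i\rangle)$,*

$$\Phi_{NN,\gamma}=C_0+\frac1m\sum_{i}(f(x_i)-u_i)^2+\gamma\sum_{j}\big[(c_j-g(w_j))^2+\|w_j\|^2-g(w_j)^2\big].\tag{5}$$

*Proof* Expand the squares in $\mathcal E_{\mathbf z}$ and use $\sum_i\alpha_if_\theta(x_i)=\sum_jc_jg(t_j)$. The second identity is obtained in the same way. □

The next theorem applies to the Gaussian kernel, the inverse multiquadrics, and the Matérn kernels of smoothness greater than two.

**Theorem 4** *Let $K(u,v)=\varphi(\|u-v\|^2)$ on $\mathbb R^d$, where $\varphi(r)=\int e^{-sr}d\mu(s)$ for a nonzero finite positive measure $\mu$ on $(0,\infty)$ with $\int s^2d\mu<\infty$. Let $d\ge2$, $m\ge4d+2$, $n\ge1$ and $\gamma>0$. There is a sample of size $m$ for which every minimizer of (1) has at least $\min\{n,2^d\}$ distinct centers, none of which is an input point.*

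*Proof* Let $\kappa(t)\triangleq\varphi(r)$, where $r=\|t\|^2$. By dominated convergence, $\kappa$ is $C^4$ and its derivatives up to order four vanish at infinity. Set

$$g_0\triangleq\Delta\kappa-\frac{\Delta\kappa(0)}{\kappa(0)}\kappa=2d\,\varphi(r)\Big(\frac{\varphi'(r)}{\varphi(r)}-\frac{\varphi'(0)}{\varphi(0)}\Big)+4r\varphi''(r).$$

Since $\varphi$ is log-convex, $g_0(t)>0$ for $t\ne0$, while $g_0(0)=0$. Fix a small $\varepsilon>0$, and let $g$ be the positive multiple of $g_0-\varepsilon\sum_k\partial_k^4\kappa$ with $\max|g|=1$. If $\varepsilon$ is small enough, the set $Z\triangleq\{|g|=1\}$ avoids the origin and $g=1$ on it.

For $t\neq0$,

$$\sum_k\partial_k^4\kappa=12d\,\varphi''(r)+48r\varphi'''(r)+16\varphi^{(4)}(r)\sum_kt_k^4,$$

and $\varphi^{(4)}>0$. So, on each sphere about the origin, $g$ is largest exactly at the $2^d$ points whose coordinates have equal absolute values. At these points, $g$ is an analytic function of $r\in(0,\infty)$ that stays away from $1$ near $0$ and near $\infty$. Hence $Z$ is finite and has at least $2^d$ points.

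Since $K$ is positive definite, a nontrivial integer combination of the functions $K_z$, $z\in Z$, is not identically zero. It is analytic on the connected set $\mathbb R^d\setminus Z$, so its zeros form a null set. There are countably many such combinations. Choose $x_1\notin Z$ at which none of them vanishes.

Choose $z_1,\dots,z_n\in Z$ with at least $\min\{n,2^d\}$ distinct values, and let $f^*\triangleq\sum_jK_{z_j}$.

Replace the derivatives in $g$ by central differences of step $\eta$. This gives a combination $g_\eta$ of the kernel functions centered at the $4d+1$ points $0,\pm\eta e_k,\pm2\eta e_k$. By uniform continuity, $\delta_\eta\triangleq\sup|g_\eta-g|\to0$ as $\eta\to0$. Take as inputs these points, the point $x_1$, and $m-4d-2$ further fixed points outside $Z$. Define the outputs by Lemma 2, with $u_i=f^*(x_i)$ and with $\alpha$ the coefficient vector of $g_\eta$.

Let $\theta$ be a minimizer. Comparing it in (4) with the network $((1,z_j))_j$ gives, for $\delta_\eta\le1$,

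$$\frac1m(f_\theta(x_1)-f^*(x_1))^2+\gamma\sum_j\big[(c_j-g_\eta(t_j))^2+1-g(t_j)^2\big]\le5\gamma n\delta_\eta.$$

So, as $\eta\to0$, every sequence of minimizers has a subsequence converging to a network with $c_j=1$, $t_j\in Z$ and $\sum_jK(x_1,t_j)=\sum_jK(x_1,z_j)$. By the choice of $x_1$, its centers are a permutation of $z_1,\dots,z_n$.

For small $\eta$, the centers of every minimizer are therefore close to a permutation of the $z_j$. The inputs stay at a positive distance from $Z$, and both claims follow. □

For neural networks, a single sample works for all large widths. The hypothesis of the next theorem holds for tanh, the logistic function, softplus, SiLU, GELU and $s/\sqrt{1+s^2}$.

**Theorem 5** *Let $\sigma$ be real-analytic and not affine, with $\psi(s)\triangleq\sigma(2s)-2\sigma(s)$ bounded. Let $k\ge1$, $m\ge6k+1$ and $\gamma>0$. There are a sample of size $m$ in $\mathbb R^{2k}$ and a function $f^*$ with the following property. For one hidden layer of any width $n\ge2^{k-1}$, every minimizer of (2) computes $f^*$ and has at least $2^{k-1}$ pairwise non-parallel inner weight vectors.*

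*Proof* Comparing Taylor coefficients shows that $\psi$ is not affine. Since $\psi$ is bounded, $\sigma$ is not a polynomial. The function

$$h(p,r)\triangleq\psi(p+r)+\psi(p-r)-2\psi(p)$$

is bounded, even in $r$, and not identically zero. It vanishes for $r=0$ and is $O(p^2+r^2)$ at the origin. So, for $\lambda>0$,

$$\nu(\lambda)\triangleq\inf_{h(p,r)\ne0}\frac{p^2+\lambda r^2}{h(p,r)^2}$$

is positive and is attained on a compact set, on which $r\neq0$.

The function $\nu$ is concave. Fix a point $\lambda$ at which it is differentiable. Every minimizing pair then has $r^2/h^2=\nu'(\lambda)$, so $p^2/r^2$ is the same for all of them. They therefore lie on at most two lines through the origin. On each line they are zeros of the nonzero analytic function $p^2+\lambda r^2-\nu(\lambda)h^2$. Hence there are finitely many.

Let $\tilde h(p,r)\triangleq\sqrt{\nu(\lambda)}\,h(p,r/\sqrt\lambda)$. Then $|\tilde h(v)|\le\|v\|$ on $\mathbb R^2$, with equality on a finite set. This set contains $0$ and two points $(p_0,\pm r_0)$ with $r_0\ne0$.

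For $w=(v_1,\dots,v_k)\in\mathbb R^{2k}$, let $g(w)\triangleq k^{-1/2}\sum_l\tilde h(v_l)$. This is a combination of $6k$ functions $\sigma(\langle w,x_i\rangle)$. By the Cauchy–Schwarz inequality, $|g(w)|\le\|w\|$, with equality on a finite set $Z$. The set $Z$ contains $0$ and the set $O$ of the $2^{k-1}$ pairwise non-parallel vectors

$$((p_0,r_0),(p_0,\pm r_0),\dots,(p_0,\pm r_0)).$$

Let $f_z\triangleq g(z)\sigma(\langle z,\cdot\rangle)$ and $f^*\triangleq\sum_{z\in O}f_z$. By analyticity, we can add an input at which an integer combination of the $f_z$, $z\in Z$, vanishes only if it vanishes identically. Choose any remaining inputs arbitrarily, and apply Lemma 2 with $u_i=f^*(x_i)$.

By (5), the minimum is $C_0$, and it is attained by $f^*$ padded with zero units. So every minimizer $f$ has $w_j\in Z$ and $c_j=g(w_j)$, and agrees with $f^*$ at the added input. Hence $f=f^*$ everywhere.

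Suppose that some $z\in O$ is parallel to no nonzero $w_j$. For each term of $f-f^*$ other than $f_z$, differentiate in a direction orthogonal to its weight vector but not to $z$. This removes all those terms and shows that a derivative of $\sigma$ vanishes identically, a contradiction. □

For fixed $n$, the lower bounds on the number of distinct units persist on an open set of samples. Indeed, minimizers for converging samples have a limit that is a minimizer with no more distinct centers or inner weight vectors. Here kernel units that escape to infinity are given weight zero and a common center.

Table 1 collects the results.

**Table 1** Worst-case number of distinct units needed by an optimal network

| Learning technique | Number of units |
|---|---|
| Tikhonov, or weight decay centered at the data | $m$ |
| Weight decay, ReLU, one hidden layer | $O(m)$ |
| Weight decay, free inverse multiquadric units (rational exponent) or activation $s/\sqrt{1+s^2}$ | $2^{\Theta(m)}$ |
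| Weight decay, free Gaussian units or tanh, logistic, softplus, SiLU, GELU | between $2^{\Omega(m)}$ and $2^{O(m^2)}$ |

## 6 Complexity of the weight-decay learning problem

An optimal network with exponentially many units might still have a short description of another kind. We show that, in general, it has none from which its value can be verified in polynomial time.

An instance of the *tiling problem* consists of a finite set of tiles, lists of the pairs allowed to be horizontally and vertically adjacent, an integer $q\ge2$ in unary, and prescribed tiles for some cells. The question is whether the $2^q\times2^q$ torus can be tiled. This problem is NEXP-complete (see Börger et al. 1997, Theorem 6.1.2).

We also use the linear independence over $\mathbb Q$ of the square roots of the squarefree positive integers (Besicovitch 1940). It allows one real equation to impose exponentially many parity conditions.

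**Proposition 2** *From an instance of the tiling problem one can compute in polynomial time an integer $n$, perfect squares $b$ and $J$, a list $\mathcal L$ of rational linear forms in $t=(\beta,\omega)\in\mathbb R^b\times\mathbb R^{2J}$, rational numbers $(u_\ell)_{\ell\in\mathcal L}$, and a quartic form $G\ge0$, with the following properties. Let $Z\triangleq\{t:\beta\in\{\pm1\}^b,\ G(t)=0\}$.*

*(i) $\mathcal L$ contains the coordinates, and $u_{\beta_1}=n$. The forms $G$ and $\beta_1^2\|\omega\|^2$ are explicit rational combinations of the $\ell^4$, $\ell\in\mathcal L$.*

*(ii) $Z\subseteq[-1,1]^{b+2J}$, and $(\|\omega\|^2-J)^2\le2J\,G(t)$ whenever $\beta\in\{\pm1\}^b$.*

*(iii) A tiling exists if and only if there are $t^1,\dots,t^n\in Z$ with $\sum_j\ell(t^j)^4=u_\ell$ for all $\ell\in\mathcal L$.*

*Proof* *Step 1: parity conditions.* Color the cells as a chessboard. Divide the edges between adjacent cells into four classes, according to their direction from the black endpoint. Each cell meets one edge of each class. Within a class, edges are named by their black endpoints, hence by the strings of $2q-1$ bits.

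A *piece* consists of a cell, a type in $\{0,1\}$, and a word of $B$ bits for each of the four edges at the cell. For type 0, all the words are zero. For type 1, each word encodes an allowed pair of tiles for the black and white endpoints of its edge. The four pairs must agree on the tile at the cell, and this tile must be the prescribed one if there is one. We pad the words so that $J\triangleq4(B+1)$ is a square.

A piece has $J$ *labels* in $\{0,1\}^{2q}$, one for each class and each $l\in\{0,\dots,B\}$. A label is the name of the edge followed by one bit. For $l=0$, this bit is the type. For $l\ge1$, it is bit $l$ of the word, complemented if the cell is black.

Let $n\triangleq2\cdot4^q$. A tiling gives $n$ pieces, one of each type at each cell. In each of the $J$ label positions, every string then occurs exactly twice.

Conversely, take a list of $n$ pieces with exactly one piece of each type at the origin. Suppose that, in each position, every string occurs an even number of times. The positions with $l=0$ show that the numbers of pieces of a given type at adjacent cells have the same parity. So all these numbers are odd, and by the value of $n$ they all equal one.

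For each edge and each $l\ge1$, the two pieces of type 0 contribute one final bit 0 and one final bit 1. The two pieces of type 1 must then do the same, so their words agree. This defines a tiling.

*Step 2: the form $G$.* Let $p_1,\dots,p_{2q}$ be the first primes and $Q$ their product. For $s\in\{0,1\}^{2q}$, let $P(s)\triangleq\prod_kp_k^{s_k}$.

Take a NAND circuit of polynomial size that tests whether its input is a piece. Let it also compute the binary digits of $P(s)$ for each label $s$, and two flags indicating a piece of type 0 or 1 at the origin. A gate with inputs $a_1,a_2$ and output $a_3$ is equivalent to $a_1+a_2+2a_3=2+a_4$, with an extra bit $a_4$. So the pieces correspond to the 0–1 solutions of a system of affine equations.

Replace the constant 1 by $\beta_1$, and each bit by $(\beta_1+\beta_k)/2$ with its own index $k\ge2$. Add unused coordinates to make $b$ a square. The equations and the flags become linear forms. For each label position we obtain two more linear forms, representing $P(s)/Q^2$ and $1-P(s)/Q^2$. Call them $\pi_1,\dots,\pi_{2J}$, and set

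$$G\triangleq\sum_{\text{equations }e}e(\beta)^4+\sum_{k=1}^{2J}(\omega_k^2-\beta_1\pi_k)^2.$$

Up to the symmetry $t\mapsto-t$, a point of $Z$ has $\beta_1=1$ and encodes a piece, with $\omega_k=\pm\sqrt{\pi_k}$. This gives the inclusion in (ii). The inequality in (ii) follows from $\sum_k\pi_k=J\beta_1$ and the Cauchy–Schwarz inequality.

Let $\mathcal L$ consist of the coordinates, the equations, the flags, and the forms $\beta_1+i\pi_k+i'\omega_k$ with $i,i'\in\{0,\dots,4\}$. By interpolation in $(i,i')$, the fourth powers of the last forms span all quartic forms in $(\beta_1,\pi_k,\omega_k)$. This gives (i).

*Step 3: the numbers $u_\ell$.* Given a tiling, encode its $n$ pieces with $\beta_1=1$. Give $\omega_k$ opposite signs at the two occurrences of each string in the corresponding label position. The resulting sums are as follows.

- The fourth powers of a coordinate $\beta_k$, an equation and a flag sum to $n$, $0$ and $1$, respectively.
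- The monomial $\pi_k^e\omega_k^f$ sums to zero when $f$ is odd.
- When $f$ is even, it has the same sum as $\pi_k^{e+f/2}$. This sum is determined by the identities $\sum_sP(s)^h=\prod_k(1+p_k^h)$, $h\le4$, each string being counted twice.

These values do not depend on the tiling and can be computed in polynomial time. We use them to define the $u_\ell$, whether or not a tiling exists. This proves one direction of (iii).

Conversely, let $t^1,\dots,t^n\in Z$ have these sums. We may assume that $\beta_1=1$ for each of them. The flags show that exactly one piece of each type is at the origin. The sum of $\beta_1^3\omega_k$ is zero, so in each label position $\sum_j\pm\sqrt{P(s^j)}=0$. By Besicovitch's theorem, every string occurs an even number of times. Step 1 gives a tiling. □

**Theorem 6** *Fix a rational $\gamma>0$. The following problems, whose inputs include a rational sample and a rational number $\tau$, are NEXP-hard under polynomial-time many-one reductions. In particular, neither is in NP.*

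*(i) For $K(u,v)=\langle u,v\rangle^4$ on $X=[-1,1]^d$ and $n$ given in binary, decide whether $\min\Phi_{WD,\gamma}\le\tau$.*

*(ii) For $\sigma(s)=\min\{s^4,1\}$, decide whether some network with one hidden layer, of any width, has $\Phi_{NN,\gamma}\le\tau$.*

*Proof* We use the objects of Proposition 2, with $d=b+2J$.

(i) Take as inputs the coefficient vectors of the forms $\ell/M$, $\ell\in\mathcal L$, where the integer $M$ is large enough for them to lie in $X$. Choose a rational $\varepsilon>0$ with $\varepsilon G\le1/2$ on $X$, and let $g\triangleq b^{-1}\sum_k\beta_k^4-\varepsilon G$. Then $-1<g\le1$ on $X$, and $g=1$ exactly on $Z$.

Apply Lemma 2 with the values $u_\ell/M^4$, and let $\tau\triangleq C_0-\gamma n$. By (4), $\Phi_{WD,\gamma}\le\tau$ if and only if all the centers lie in $Z$, all the weights equal 1, and the sums in Proposition 2 (iii) take the required values.

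(ii) Let $g_0(\beta)\triangleq b^{-1/2}\sum_k\sigma(\beta_k)$ and $V\triangleq\{0\}\cup\{\pm1\}^b$. We first show that

$$D(\beta)\triangleq\|\beta\|-g_0(\beta)\ge\varepsilon\operatorname{dist}(\beta,V),\qquad\varepsilon\triangleq\frac1{24b^2}.\tag{6}$$

Let $\beta'$ be a nearest point to $\beta$ in $\{0,\pm1\}^b$. From $|s|-\sigma(s)\ge\frac12\operatorname{dist}(s,\{0,\pm1\})$ we get $\|\beta-\beta'\|\le2\sqrt b\,D(\beta)$. This proves (6) if $\beta'\in V$.

Otherwise, $D(\beta')\ge1/(2b)$. Since $D$ is 5-Lipschitz, $1/(2b)\le11\sqrt b\,D(\beta)$. Then $\operatorname{dist}(\beta,V)\le\|\beta-\beta'\|+\sqrt b\le24b^2D(\beta)$, which is (6).

Choose an integer $M$ with $|\ell|\le M$ on $[-2,2]^d$ for all $\ell\in\mathcal L$. For a combination $F$ of the $\ell^4$, let $[F]$ be obtained by replacing each $\ell^4$ with $M^4\sigma(\ell/M)$. It is bounded and Lipschitz, and equals $F$ on $[-2,2]^d$.

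Let $\delta\in(0,1)$ and $R\triangleq\sqrt{b+\delta^2J}$. Write the inner weight vectors as $w=(\beta,\delta\omega)$, and define $g\triangleq g_0(\beta)+\delta^2E(\beta,\omega)$, where

$$E\triangleq\frac{J\sigma(\beta_1)}{R+\sqrt b}+\frac{[\beta_1^2\|\omega\|^2-J\beta_1^4]}{2R}-[G]-M'\sum_k\big(16\sigma(\omega_k/2)-\sigma(\omega_k)\big).$$

Each term of the last sum is nonnegative, vanishes for $|\omega_k|\le1$, and equals 15 for $|\omega_k|\ge2$. Choose $M'$, independently of $\delta$, so that $E<0$ whenever some $|\omega_k|\ge2$. Note that $E(0)=0$, and that $E$ has a Lipschitz bound $\Lambda$ in $(\beta,\omega)$ that is independent of $\delta$.

Now fix a rational $\delta<\varepsilon/(16J+\Lambda)$ for which $R$ is rational. Since $b$ and $J$ are squares, one can take $\delta=2\zeta\sqrt{b/J}/(1-\zeta^2)$ with a small rational $\zeta$. All these constants have polynomial bit length.

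We claim that $|g(w)|\le\|w\|$, with equality exactly when $w=0$ or $(\beta,\omega)\in Z$. Let $w\ne0$. Since $\delta^2|E|\le\delta\Lambda\|w\|$, we have $g>-\|w\|$. For the upper bound there are three cases.

- If some $|\omega_k|\ge2$, then $g<g_0\le\|w\|$.
- If $0$ is a nearest point to $\beta$ in $V$, then (6) gives $g\le(1-\varepsilon+\delta\Lambda)\|w\|<\|w\|$.
- Otherwise, $\|\omega\|^2\le8J$, a nearest point $\beta^*$ lies in $\{\pm1\}^b$, and $\|\beta\|\ge1/2$.

In the third case, write

$$\|w\|-g=D(\beta)+\delta^2\Big(\frac{\|\omega\|^2}{\|w\|+\|\beta\|}-E\Big).$$

Replacing $\beta$ by $\beta^*$ changes the expression in parentheses by at most $(16J+\Lambda)\|\beta-\beta^*\|$. By (6), this replacement strictly decreases $\|w\|-g$ unless $\beta=\beta^*$.

For $\beta=\beta^*$, let $x\triangleq\delta^2(\|\omega\|^2-J)$. Then

$$g\le R+\frac x{2R}-\delta^2G\qquad\text{and}\qquad\|w\|=\sqrt{R^2+x}\ge R+\frac x{2R}-x^2.$$

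Proposition 2 (ii) gives $\|w\|-g\ge\delta^2(1-2J\delta^2)G$, which is positive outside $Z$. On $Z$ we have $g=\|w\|=R$. This proves the claim.

Take as inputs the coefficient vectors, with respect to $w$, of the forms $\ell/M$, $\beta_k$, $\omega_k$ and $\omega_k/2$. Each is a multiple $a\ell$ of a form in $\mathcal L$, and $\sigma(a\ell)=a^4\ell^4$ on $Z$. Apply Lemma 2 with the values $Ra^4u_\ell$, and let $\tau\triangleq C_0$.

By (5), $\Phi_{NN,\gamma}\le\tau$ if and only if every nonzero unit has $(\beta,\omega)\in Z$ and outer weight $R$, and the sums of the $\ell^4$ equal the $u_\ell$. The form $\beta_1$ forces the number of nonzero units to be $n$. So Proposition 2 (iii) applies.

Finally, $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. □

## 7 Suboptimal solutions with $m$ centers

The preceding lower bounds concern exact optimality. The next proposition shows that $m$ centers suffice up to a relative error of order $1/(\gamma n)$, with a constant independent of $m$ and $d$. It also applies when $n<m$.

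The proof combines the rounding scheme of Lovász et al. (1986) with a theorem of Banaszczyk (1990). That theorem states that vectors in a centered ellipsoid with semiaxes $\lambda_k$ can be signed so that their sum has norm at most $(\sum_k\lambda_k^2)^{1/2}$. Discrepancy methods have been applied to kernel sums in a similar way by Phillips and Tai (2020) and Carrell et al. (2025).

**Proposition 3** *Let $K$ be positive semidefinite, with $s_K\triangleq\sup_x\sqrt{K(x,x)}<\infty$. Let $R_n$ be the infimum of $\mathcal E_{\mathbf z}(\sum_ka_kK_{t_k})+\frac\gamma n\|a\|_1^2$ over all finite expansions. Then*

$$R_n\le\inf_\theta\Phi_{WD,\gamma}(\theta)\le\Big(1+\frac{4s_K^4}{\gamma n}\Big)R_n,$$

*and the upper bound remains true for networks with at most $m$ distinct units.*

*Proof* The lower bound follows from $\|c\|_1^2\le n\|c\|^2$.

For the upper bound, take an expansion $f$. By Carathéodory's argument, we may assume that it has at most $m$ terms, without changing its values at the inputs or increasing $A\triangleq\|a\|_1$. The case $A=0$ is trivial. By continuity, we may assume that the numbers $p_k\triangleq n|a_k|/A$ are dyadic rationals.

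The vectors $v_k\triangleq m^{-1/2}\operatorname{sign}(a_k)(K(x_i,t_k))_i$ lie in the ellipsoid $\{m^{-1/2}(h(x_i))_i:\|h\|_K\le s_K\}$, where $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space. Its squared semiaxes sum to at most $s_K^4$.

Suppose that all the $p_k$ are multiples of $2^{-l}$, with $l\ge1$. Since $\sum_kp_k=n$, the odd multiples can be paired. In each pair, raise one by $2^{-l}$ and lower the other by $2^{-l}$. Applying Banaszczyk's theorem to the half-differences of the paired $v_k$, we can do this so that $\sum_kp_kv_k$ changes by at most $2^{1-l}s_K^2$. Reversing all the choices if necessary, the change has nonpositive inner product with $(f(x_i)-y_i)_i$.

Repeating down to $l=1$ gives nonnegative integers $n_k$ with sum $n$, and a total change of norm at most $2s_K^2$. Take $n_k$ copies of the unit $(\operatorname{sign}(a_k)A/n,\,t_k)$. The penalty is $\gamma A^2/n$, and the empirical error is at most $\mathcal E_{\mathbf z}(f)+4s_K^4A^2/n^2$. □

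For a positive-definite kernel and distinct inputs, interpolation gives $R_n=O(1/n)$. So, when the number of kernel units is unrestricted, the infimum of (1) is zero, and it is attained only if all the outputs vanish.

## 8 Conclusions

Weight decay with free inner parameters obeys a Representer Theorem, for every continuous definable kernel or activation and at any depth. For the usual smooth units, the number of distinct units it requires is exponential in the sample size, and for the algebraic ones its order is $2^{\Theta(m)}$. The difference from Tikhonov's regularization and from ReLU networks comes from the integrality of the multiplicities. For quartic units, the same feature makes the exact problem NEXP-hard. For kernel networks, rounding the multiplicities costs only a relative error of order $1/(\gamma n)$.

Some questions remain. For Gaussian and sigmoidal units of Pfaffian type, there is a gap between $2^{\Omega(m)}$ and $2^{O(m^2)}$; the upper bound comes from Khovanskii's estimate. Theorem 2 covers nonsmooth kernels such as $e^{-\|u-v\|}$, but Theorem 4 does not. Finally, Theorem 6 uses exact algebraic identities, and we do not know whether it extends to the Gaussian kernel.
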